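# Exponential Worst-Case Complexity of Dual Active-Set MPC for Almost Every Linear Plant

Claude

*Autonomous unpublished manuscript*

***Abstract*—The worst-case number of iterations of a dual active-set solver can be certified exactly for any given model predictive control (MPC) problem, but exponential growth of this number has been associated with specially designed matrices. This paper shows that it occurs for almost every linear time-invariant plant of order at least two. We consider MPC with hard two-sided bounds on the inputs and on an output, nondegenerate weights, and no rate constraints. The parameters include previews of the references and of an additive output disturbance. In exact arithmetic and with zero feasibility tolerance, the Goldfarb–Idnani method then needs a number of iterations exponential in the control horizon. This holds for the most-violated selection rule and, for chronologically ordered constraints, for the first-violated rule. Under the most-violated rule the bound persists when the solver may start from the best dual-feasible entry of a precomputed table of active sets, unless the table is itself exponentially large. We also give a third-order plant, with no preview and two one-sided constraints per step, on which that rule takes at least $2^{N-1}$ iterations at horizon $N$.**

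***Index Terms*—Active-set methods, complexity certification, lower bounds, linear model predictive control (MPC), quadratic programming (QP).**

## I. Introduction

A linear model predictive controller solves a quadratic program (QP) at every sampling instant, and the solution must be ready before the next one. One can store the solution as an explicit function of the parameters [2], at a high cost in memory, or run a solver online. For small problems a standard choice is the dual active-set method of Goldfarb and Idnani (GI) [3], or an equivalent implementation such as [4].

Cimini and Bemporad [1] showed how to compute the exact worst-case iteration count of GI over a set of parameters, and Arnström and Axehill [5] extended the approach to other active-set methods. These algorithms treat one problem with one horizon, and do not say how the count grows. The evidence in [1] is encouraging: for an inverted pendulum with input bounds, the count is twice the control horizon for all horizons from 5 to 10. As there, exponential examples are usually regarded as artificial, a view supported by smoothed analysis of the simplex method [7].

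The known lower bounds fit this view. Klee and Minty [6] designed a constraint matrix for each dimension. De Loera, Haddock, and Rademacher [8] did the same for Wolfe's method with the minimum-norm rule, and Bach et al. [10] for an active-set method that maximizes a convex function. The closest result is due to Disser and Mosis [9], who transfer simplex lower bounds to Wolfe's method, including its greedy and least-index rules, and to the Lawson–Hanson algorithm. In all these works the adversary chooses the constraint matrix. In MPC this matrix is fixed, for every horizon, by the finitely many coefficients of the plant. Only the linear cost and the right-hand side vary online. Upper bounds in terms of circuit imbalances [11] do not settle this case, since those quantities can be exponentially large.

This paper shows that the plant need not be designed at all. For the MPC problem with preview of Section II and almost every plant of order at least two, there is a constant $L$ such that the exact certificate at control horizon $N\ge 2L$ is at least $2^{\lfloor N/L\rfloor-1}$. The constant does not depend on the weights or on the bounds. The result covers both selection rules studied in [1], with a chronological constraint order for the first-violated one. It includes stable, minimum-phase, and overdamped plants. Perturbing the plant at random therefore does not remove the exponential worst case.

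We also address combinations of explicit and online MPC, such as partial enumeration [12], explicit warm starts [13], and the worst-case partial enumeration (WCPE) of [1]. For the most-violated rule, we prove that a table with fewer than $2^{\lfloor N/L\rfloor-1}$ active sets leaves the lower bound intact, even if an oracle picks the dual-feasible entry to start from. Memory–computation tradeoffs for projected gradient steps, a different setting, are studied in [14].

Two ingredients are classical. The constraint chains of Section IV are in the spirit of deformed products [6], [15]. We also use a separation of scales to make a QP behave like a linear program, as in [9], [16]. The new ingredients are a counter that works with any two positive slopes, the extraction of such slopes from an arbitrary generic plant, and a way to control the outcome of the initial iterations without following them.

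The paper is organized as follows. Sections II and III describe the problem and the solver. Section IV constructs long runs on chains. Section V finds these chains inside MPC problems and proves the main theorem. Section VI gives examples, and Section VII concludes.

## II. MPC and QP Problem

For a control horizon $N$ and a prediction horizon $N_p\ge N$, consider

$$
\begin{aligned}
\min\ &\sum_{t=1}^{N_p}\|W_y(y_t-r_t)\|_2^2+\sum_{t=0}^{N-1}\Big(\|W_u(u_t-u_{r,t})\|_2^2+\|W_{\Delta u}(u_t-u_{t-1})\|_2^2\Big)\\
\text{s.t. }&x_{t+1}=Ax_t+Bu_t,\quad y_t=Cx_t+d_t,\quad u_t=u_{N-1}\ \ (t\ge N),\\
&u_{\min}\le u_t\le u_{\max}\ \ (0\le t<N),\qquad y_{\min}\le y_t\le y_{\max}\ \ (1\le t\le N_p),
\end{aligned}\tag{1}
$$

with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, and square weight matrices. The parameter vector $\theta$ collects $x_0$, $u_{-1}$, and the previews $(r_t)$, $(u_{r,t})$, $(d_t)$. The previews are the main difference from the formulation in [1]. Previewing $d_t$ is equivalent to confining the outputs to a moving corridor of constant width.

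*Assumption 1:* $W_{\Delta u}$ is nonsingular. Either $W_u$ is nonsingular or $W_yCB$ has full column rank. The bounds satisfy $u_{\min}<u_{\max}$ and $y_{\min}<y_{\max}$, and they are finite for all inputs and for the first output. Infinite bounds are omitted.

*Definition 1:* The plant $(A,B,C)$ is *generic* if its entries are algebraically independent over $\mathbb Q$.

The nongeneric plants lie in countably many algebraic hypersurfaces, so almost every plant is generic.

In the $n=n_uN$ stacked inputs $z$, problem (1) is, up to a constant, a QP

$$
\min_z\ f(z)=\tfrac12z'Hz+c'z\qquad\text{s.t. } Gz\le w, \tag{2}
$$

where $H\succ0$ and $G$ are fixed, and $(c,w)$ is affine in $\theta$. The bounds are not rescaled. The solver described next is invariant under invertible affine changes of variables, so using input increments instead makes no difference.

## III. Active-Set Solvers

### A. Preliminaries

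Call an index set $\mathcal A$ *independent* if the rows of $G_{\mathcal A}$ are linearly independent. For such a set, let $z^{\mathcal A}(c,w)$ and $\pi^{\mathcal A}(c,w)$ solve

$$
Hz+c+G_{\mathcal A}'\pi=0,\qquad G_{\mathcal A}z=w_{\mathcal A}.
$$

Both are linear in $(c,w)$. The set is *admissible*, or dual feasible, if it is independent and $\pi^{\mathcal A}\ge0$. In that case $z^{\mathcal A}$ solves a relaxation of (2), so $f(z^{\mathcal A})$ is at most the optimal value. The empty set is admissible, and starting from it is called a *cold start*.

### B. Goldfarb–Idnani Algorithm

At an admissible set $\mathcal A$, the method stops if $z^{\mathcal A}$ is feasible. Otherwise it selects a violated constraint $p$. The *most-violated* rule maximizes $G_pz^{\mathcal A}-w_p$, and the *first-violated* rule takes the smallest violated index.

The multiplier $\mu$ of $p$ is then increased from zero, while a set $\mathcal B$, initially $\mathcal A$, is kept active. The multipliers of $\mathcal B$ and the violation of $p$ are

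$$
\pi_i^{\mathcal B}-\mu\varrho_i\quad(i\in\mathcal B),\qquad G_pz^{\mathcal B}-w_p-\mu\varrho_p. \tag{3}
$$

The rates $\varrho_i,\varrho_p$ depend only on $H,G,\mathcal B,p$, and $0\le\varrho_p\le G_pH^{-1}G_p'$. Among the quantities (3) with a positive rate, the first to reach zero determines the next step. Either $i$ is dropped from $\mathcal B$ and the process continues, or $p$ is added and the iteration ends. As in [1], one iteration is counted for each addition.

We use the following result of [3]. If (2) is feasible, the iteration ends at an admissible set $\mathcal A^+$ with

$$
p\in\mathcal A^+\subseteq\mathcal A\cup\{p\},\qquad f(z^{\mathcal A^+})>f(z^{\mathcal A}). \tag{4}
$$

Throughout, arithmetic is exact and the feasibility tolerance is zero.

## IV. Complexity Analysis on Chains

### A. Chains and Their Vertices

*Definition 2:* A matrix $G$ with $n$ columns is a *chain* of length $K$, with nonzero slopes $a>b$ and orientations $e_1,\dots,e_K\in\{\pm1\}$, if its rows are of the following two kinds.

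1. There is an independent set $\mathcal P$ of $n-K$ *pinned* rows.
2. Each *level* $j=1,\dots,K$ has two *switching* rows $(j,s)$, $s\in\{a,b\}$. In suitable linear coordinates $v_1,\dots,v_K$ on $Z=\ker G_{\mathcal P}$, they satisfy $G_{(j,s)}z=e_jg_{j,s}(sv_{j-1}-v_j)$ for $z\in Z$. Here $g_{j,s}>0$, and the term in $v_0$ is absent.

A *chain right-hand side* is specified by constants $v_0,o_1,\dots,o_K$. It is zero on $\mathcal P$, and on $Z$ it turns the switching constraints into

$$
e_jg_{j,s}\,(sv_{j-1}+o_j-v_j)\le0. \tag{5}
$$

These constraints can be satisfied level by level, so the QP is feasible.

A *vertex* is a set $\mathcal P\cup\{(1,s_1),\dots,(K,s_K)\}$. It is independent, and its point is given by $v_j=s_jv_{j-1}+o_j$. The left-hand side of (5) for the other row $(j,s)$ of level $j$ is then

$$
e_jg_{j,s}(s-s_j)\,v_{j-1}. \tag{6}
$$

Level $j$ is *violated* if (6) is positive. This happens when $e_jv_{j-1}>0$ and $s_j=b$, or when $e_jv_{j-1}<0$ and $s_j=a$.

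*Lemma IV.1.* Every chain has a nonempty open set $\mathcal C$ of linear costs with the following property. For $c\in\mathcal C$ and independent $\mathcal A$, the equation $c+G_{\mathcal A}'\pi=0$ has a solution $\pi\ge0$ if and only if $\mathcal A$ is a vertex, and in that case $\pi>0$.

*Proof:* Extend the $v_j$ to linear forms on $\mathbb R^n$. Put $\rho=1/(2\max\{|a|,|b|\})$, and define $c^0$ by

$$
(c^0)'z=\sum_je_j\rho^jv_j-M\sum_{i\in\mathcal P}G_iz. \tag{7}
$$

Suppose $c^0+G'\pi=0$ with $\pi\ge0$, and let $\Lambda_j=\sum_sg_{j,s}\pi_{(j,s)}$. Restricting the equation to $Z$ gives $\Lambda_K=\rho^K$ and

$$
\Lambda_j=\rho^j+e_je_{j+1}\sum_ss\,g_{j+1,s}\pi_{(j+1,s)}.
$$

Thus $|\Lambda_j-\rho^j|\le\Lambda_{j+1}/(2\rho)$, and backward induction yields $0<\Lambda_j<2\rho^j$. The switching multipliers are therefore bounded independently of $M$. Each pinned multiplier equals $M$ plus a bounded term, and is positive for large $M$.

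The support of $\pi$ thus contains $\mathcal P$ and a row of every level. An independent set containing these $n$ rows is a vertex. Conversely, the same induction shows that the multipliers of each vertex are positive.

The rows of the independent sets that are not vertices generate finitely many closed cones, none of which contains $-c^0$. Hence both conclusions persist in a neighborhood $\mathcal C$ of $c^0$. ■

### B. The Two Phases of a Run

Fix $c\in\mathcal C$, and write $\hat z^{\mathcal A}=z^{\mathcal A}(c,0)$. An independent set is *early* if $\hat z^{\mathcal A}\ne0$.

*Definition 3:* A matrix $G$ is *tie-free* if, for every independent $\mathcal A$ and all $i\ne l$, the row space of $G_{\mathcal A}$ contains $G_i-G_l$ only if it contains both $G_i$ and $G_l$.

*Lemma IV.2.* Let $G$ be a chain, $H\succ0$, and $c\in\mathcal C$. Let $\mathcal D$ be a finite set of pairs $(\tilde c,w)$, where $w$ is a chain right-hand side. For all small $\varepsilon>0$, the QPs with data $(c+\varepsilon\tilde c,\varepsilon w)$, $(\tilde c,w)\in\mathcal D$, have the following properties.

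1. Every admissible set is a vertex or is early.
2. At an early admissible set $\mathcal A$, every vertex contains a row $i$ with $G_i\hat z^{\mathcal A}>0$, and this row is violated. The most-violated rule selects a maximizer of $G_i\hat z^{\mathcal A}$.
3. At a vertex, the violations are $\varepsilon$ times the values (6). An iteration selecting $(j,s)$ leads to the vertex in which $s_j$ is replaced by $s$.
4. Suppose $G$ is tie-free and $c$ avoids finitely many hyperplanes determined by $H$ and $G$. Then the admissible sets are the same for all members of $\mathcal D$. So is the most-violated run from each of them, up to its first vertex.

*Proof:* 1) There are finitely many sets, so for small $\varepsilon$ admissibility implies $\pi^{\mathcal A}(c,0)\ge0$. If also $\hat z^{\mathcal A}=0$, then $\mathcal A$ is a vertex by Lemma IV.1.

2) Let $\hat z=\hat z^{\mathcal A}\ne0$. Since $\hat z$ minimizes $\frac12z'Hz+c'z$ over a subspace, $c'\hat z=-\hat z'H\hat z<0$. A vertex $\mathcal V$ has multipliers $\pi>0$ with $\pi'G_{\mathcal V}\hat z=-c'\hat z>0$. Hence $G_i\hat z>0$ for some $i\in\mathcal V$. The actual violation of any row $i$ is $G_i\hat z+O(\varepsilon)$.

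3) The point of a vertex is determined by the constraints alone, which gives the first claim. Its cost is $O(\varepsilon)$, whereas the cost of an early set tends to $-\frac12\hat z'H\hat z<0$. By (4) and 1), the successor of a vertex is again a vertex. It contains $(j,s)$ and no other new row.

4) Each decision is determined by the signs of linear forms in the data. If such a form is nonzero at $(c,0)$, its sign for small $\varepsilon$ does not depend on $(\tilde c,w)$. It suffices to check that the relevant forms are not identically zero in $c$ when $w=0$.

For $c=-G_{\mathcal B}'\lambda$ we have $z^{\mathcal B}=0$ and $\pi^{\mathcal B}=\lambda$. For $c=-G_p'$ we have $G_pz^{\mathcal B}=\varrho_p$. The forms $\pi_i^{\mathcal B}$, together with $G_pz^{\mathcal B}$ when $\varrho_p>0$, are therefore linearly independent. This covers admissibility and all comparisons between the zeros of (3).

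For the selection at an early set, note that $c\mapsto z^{\mathcal A}(c,0)$ maps onto $\ker G_{\mathcal A}$. By 2), a maximizer $i$ of $G_i\hat z^{\mathcal A}$ lies outside the row space of $G_{\mathcal A}$. Since $G$ is tie-free, $c\mapsto(G_i-G_l)z^{\mathcal A}(c,0)$ is a nonzero form for every $l\ne i$. ■

By 2), every run reaches a vertex. We will make no attempt to determine which one.

### C. A Counter With Positive Slopes

The Klee–Minty mechanism relies on slopes of opposite signs, which we do not wish to require of the plant. We use instead two levels whose composition is linear once both are satisfied, but whose output dips while they are being corrected.

Let $a>b>0$, $\Gamma=b(a-b)/2$, and $K=k_0+2k$. The first $k_0$ levels form the *head* and have orientation $+1$. For $i=1,\dots,k$, *stage* $i$ consists of

- level $k_0+2i-1$, with orientation $+1$ and offset $0$;
- level $k_0+2i$, with orientation $-1$ and offset $-(ab+b^2)\Gamma^{i-1}/2$.

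Put $\varphi_i=v_{k_0+2i}$. If stage $i$ has slopes $(s,s')$ at a vertex, then

$$
\varphi_i=ss'\varphi_{i-1}-\tfrac12(ab+b^2)\Gamma^{i-1}.
$$

Call $\varphi_i$ *high* if $\varphi_i=\Gamma^i$, and *low* if $\varphi_i\le-\Gamma^i$. Direct substitution and (6) give the following table.

| Input $\varphi_{i-1}$ | Slopes of stage $i$ | Output $\varphi_i$ | Violated levels of stage $i$ |
|---|---|---|---|
| low | any | low | none if and only if the slopes are $(b,a)$ |
| high | $(b,a)$ | high | both |
| high | $(b,b)$ | low | the first only |
| high | $(a,b)$ | high | none |

A vertex is *regular* if $\varphi_0$ is high or low and no stage has both a high input and slopes $(a,a)$. At a regular vertex every $\varphi_i$ is high or low.

We say that the head has *target* $\tau\in\{a,b\}^{k_0}$ if the following holds. When its slopes equal $\tau$, $\varphi_0$ is high and no head level is violated. For any other slopes, $\varphi_0$ is low and some head level is violated.

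Consider this property of a selection rule:

**(P)** At a regular vertex where some stage is violated, the rule selects the violated level of largest index.

*Lemma IV.3.* In the setting of Lemma IV.2, let the head have target $\tau$ and let the rule satisfy (P). A run that visits a vertex whose head differs from $\tau$ makes at least $2^k$ iterations.

*Proof:* While the head differs from $\tau$, all $\varphi_i$ are low and the vertex is regular. The run cannot stop there, so some iteration changes the head to $\tau$. By (P), no stage was violated just before it. Immediately after it, all stages therefore have slopes $(b,a)$ and $\varphi_0$ is high.

Put $U_{k+1}=0$ and $U_i=2U_{i+1}+2$. We prove the following by backward induction on $i$. Suppose that at a regular vertex $\varphi_{i-1}$ is high and stages $i,\dots,k$ have slopes $(b,a)$. Then the run makes at least $U_i$ consecutive iterations in these stages, through regular vertices, after which none of these stages is violated.

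The claim is empty for $i=k+1$. For $i\le k$, the run proceeds as follows.

1. Since $\varphi_i$ is high, at least $U_{i+1}$ iterations remove all violations after stage $i$.
2. The second level of stage $i$ is selected. The slopes become $(b,b)$, and $\varphi_i$ becomes low.
3. All later outputs are now low whatever their slopes, so the vertices remain regular. By (P), the run works on the later stages until they all have slopes $(b,a)$.
4. The first level of stage $i$ is selected. The slopes become $(a,b)$, and $\varphi_i$ is high again.
5. At least $U_{i+1}$ further iterations remove the violations after stage $i$, which is itself no longer violated.

This proves the claim, and $U_1=2^{k+1}-2\ge2^k$. ■

*Lemma IV.4.* Let $\kappa\ge1$ bound all ratios $g_{j,s}/g_{l,s'}$, and suppose

$$
b(1-b/a)>2\kappa+2. \tag{8}
$$

For each $\tau\in\{a,b\}^{k_0}$ there are $v_0,o_1,\dots,o_{k_0}$ such that the head has target $\tau$ and the most-violated rule satisfies (P).

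*Proof:* Condition (8) implies $b>2\kappa$, $a-b>2\kappa+2$, and $\Gamma>\kappa a$.

For $j\le k_0$, put $v^*_{j-1}=1$ if $\tau_j=a$, and $v^*_{j-1}=-1$ if $\tau_j=b$. Put $v^*_{k_0}=1$, $v_0=v_0^*$, and $o_j=v_j^*-\tau_jv_{j-1}^*$. At a vertex, the deviations $D_j=v_j^*-v_j$ satisfy $D_0=0$ and

$$
D_j=s_jD_{j-1}+\begin{cases}0&\text{if }s_j=\tau_j,\\ a-b&\text{otherwise.}\end{cases}
$$

If the head equals $\tau$, then $\varphi_0=1$ and no head level is violated. Otherwise the first level that differs from $\tau$ is violated, and $D:=D_{k_0}\ge a-b>2\kappa+2$. Thus $\varphi_0=1-D$ is low, and the head has target $\tau$. Moreover, in this second case every head level $j$ satisfies

$$
\kappa|v_{j-1}|\le\kappa(1+D/b)\le\kappa+D/2<D-1=|\varphi_0|.
$$

Now consider stage $i$ at a regular vertex, and let $\psi=v_{k_0+2i-1}$. We have $|\psi|\ge b|\varphi_{i-1}|$. If the input is low, then $|\varphi_i|\ge b|\psi|$. If it is high, then $|\varphi_i|=\Gamma^i>\kappa a\Gamma^{i-1}\ge\kappa|\psi|$. Hence $|v_j|$ grows by a factor greater than $\kappa$ at every level after the head.

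By (6), a violated level $j$ has violation $g_{j,s}(a-b)|v_{j-1}|$. A violated stage level therefore has a strictly larger violation than every earlier level. ■

## V. Complexity of MPC for Generic Plants

### A. Finding a Chain in the Plant

Let $B_1$ be the first column of $B$ and $C_1$ the first row of $C$. Let $E$ be the matrix that maps the stacked inputs to the scalar signals consisting of all input components and $C_1x_1,\dots,C_1x_N$, for $x_0=0$. The two bounds on such a signal correspond to the rows $\pm E_i$. A *selection* is a matrix of distinct rows of $E$, each with a chosen sign.

*Lemma V.1.* Let the plant be generic with $n_x\ge2$. There is an integer $L$, depending only on the plant, such that for $k\ge1$, $N\ge(k+1)L$, and any prescribed orientations, the following selections exist.

1. A chain of length $3k$ with $a>b>0$ that satisfies (8).
2. A chain of length $2k+1$ with $a>b>0$ whose switching rows are output bounds. Higher levels occur at earlier times, and row $(1,a)$ is a bound at time $N$.

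*Proof:* Write $\nu=n_x$. All inputs other than the first are pinned at all times, and the first is pinned unless declared free. For pinned signals we use the upper bounds. Below, $u_t$ and $y_t=C_1x_t$ denote the first input and first output along trajectories in $Z$.

*Step 1: Modal quantities.* By genericity, there are complex coordinates in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_\nu)$, $B_1=(1,\dots,1)'$, and $C_1=(R_1,\dots,R_\nu)$.

The $2\nu$ coefficients of $C_1(\mathrm zI-A)^{-1}B_1$ are polynomials in the entries of the plant, and they can take arbitrary values as the plant varies. For a generic plant they are thus algebraically independent. They are also polynomials in the $2\nu$ numbers $\lambda_i,R_i$, which are therefore algebraically independent as well.

Let $\omega_i=\prod_{l\ne i}(\lambda_i-\lambda_l)^{-1}$. By a standard divided-difference identity, $\sum_i\omega_i\lambda_i^s$ vanishes for $0\le s\le\nu-2$ and equals $h_{s-\nu+1}$ for $s\ge\nu-1$. Here $h_r$ is the complete homogeneous symmetric polynomial of degree $r$ in the $\lambda_i$.

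Define the row $\eta=(\omega_i)$ and the column $\ell=(\omega_i/R_i)$, both real in the original coordinates. Put

$$
\chi=A^{\nu-1}\ell,\qquad m_s=\sum_iR_i\lambda_i^s,\qquad\gamma_s=\eta A^s\ell=\sum_i\frac{\omega_i^2\lambda_i^s}{R_i}.
$$

Since $\eta A^sB_1=C_1A^s\ell=\sum_i\omega_i\lambda_i^s$, controllability and observability give

$$
\ker\eta=\operatorname{span}\{B_1,\dots,A^{\nu-2}B_1\},\qquad\operatorname{span}\{\ell\}=\bigcap_{s=0}^{\nu-2}\ker C_1A^s.
$$

For $i,l\in\{1,2,3\}$ with $i<l$, the following numbers are nonzero:

$$
\gamma_0,\quad\gamma_{2\nu-2},\quad\gamma_{2\nu-2}\pm\gamma_0,\quad h_i,\quad m_{i-1},\quad\gamma_{2\nu+1}m_{i-1}-h_2h_i,\quad h_im_{l-1}-h_lm_{i-1}. \tag{9}
$$

It suffices to check that they are nonzero as rational functions, which is clear except for the last two. The second to last contains the monomial $R_1/R_2$ with a nonzero coefficient. In the last, the coefficient of $R_1$ is $\lambda_1^{i-1}(h_i\lambda_1^{l-i}-h_l)$, and the bracket does not vanish identically at $\lambda_1=0$. Both arguments use $\nu\ge2$.

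*Step 2: Separators.* A *separator* starting at time $t$ lasts $2\nu-2$ steps. The inputs $u_t,\dots,u_{t+\nu-2}$ are free, and the outputs $y_{t+\nu-1},\dots,y_{t+2\nu-3}$ are pinned.

The state $x_{t+\nu-1}$ must then lie both in $A^{\nu-1}x_t+\ker\eta$ and in $\operatorname{span}\{\ell\}$. Since $\eta\ell=\gamma_0\ne0$, the $\nu-1$ pinned outputs determine the $\nu-1$ free inputs uniquely. The exit state is

$$
x_{t+2\nu-2}=\frac{\eta A^{\nu-1}x_t}{\gamma_0}\,\chi. \tag{10}
$$

We call $\zeta$ the *amplitude* of the state $\zeta\chi$. A separator multiplies amplitudes by $\sigma_0=\gamma_{2\nu-2}/\gamma_0$, and $|\sigma_0|\notin\{0,1\}$ by (9).

*Step 3: Switches.* A *switch* starting at time $t$ consists of three steps, in which only $u_t$ is free, followed by a separator. If $x_t=\zeta\chi$, the exit amplitude and the first three outputs are

$$
\zeta^+=\frac{\gamma_{2\nu+1}\zeta+h_2u_t}{\gamma_0},\qquad y_{t+i}=h_i\zeta+m_{i-1}u_t\quad(i=1,2,3).
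$$

Eliminating $u_t$ gives

$$
y_{t+i}=\alpha_i(\zeta^+-\sigma_i\zeta),\qquad\alpha_i=\frac{m_{i-1}\gamma_0}{h_2},\qquad\sigma_i=\frac{\gamma_{2\nu+1}-h_2h_i/m_{i-1}}{\gamma_0}. \tag{11}
$$

By (9), the $\alpha_i$ are nonzero, and the $\sigma_i$ are nonzero and distinct. Two of the $\sigma_i$ have the same sign $\varsigma$. The corresponding two outputs will be the switching rows, and from now on $i$ ranges over these two indices.

*Step 4: Assembly.* A *cell* is a switch followed by an even number $J$ of separators. It lasts $L_0=3+(J+1)(2\nu-2)$ steps. Put $P=\sigma_0^J>0$.

Place $Q$ consecutive cells so that the last ends at time $N-1$, and let $\zeta_0,\dots,\zeta_Q$ be the amplitudes at their boundaries. The switching outputs of cell $j$ equal

$$
(\alpha_i/P)\,(\zeta_j-P\sigma_i\zeta_{j-1}). \tag{12}
$$

Also $y_{N-1}=\zeta_Q$ and $y_N=h_1\zeta_Q$.

Each group of pinned outputs determines equally many free inputs, in chronological order. The pinned rows are therefore independent, and the remaining free inputs correspond bijectively to the amplitudes. Both bounds of each switching output are available, so any orientation can be obtained.

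For 1), take $Q=3k$ and distinguish two cases.

- If $|\sigma_0|>1$, pin all inputs before the first cell, so that $\zeta_0=0$. Put $v_j=\varsigma^j\zeta_j$. By (12), this is a chain with slopes $P|\sigma_i|$ and coefficients $g=|\alpha_i|/P$.
- If $|\sigma_0|<1$, precede the first cell by one step with a free input and by a separator. By (10), $\zeta_0$ is that input divided by $\gamma_0$, so it is free. Pin $y_N$, which is one more independent row and forces $\zeta_Q=0$. Put $v_j=\varsigma^j\zeta_{Q-j}$. By (12), this is a chain with slopes $1/(P|\sigma_i|)$ and coefficients $g=|\alpha_i\sigma_i|$.

In both cases $\kappa$ and $b/a$ are independent of $J$, and $b\to\infty$ as $J\to\infty$. A value of $J$ depending only on the plant therefore gives (8).

For 2), use the second arrangement with $Q=2k$ and $J=0$, whatever the value of $\sigma_0$, but do not pin $y_N$. Put $v_j=\varsigma^{j-1}\zeta_{Q+1-j}$. The signals $y_N$ and $y_{N-1}$ are nonzero multiples of $v_1$, and serve as rows $(1,a)$ and $(1,b)$. The cells, in reverse order, supply the other levels.

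Each arrangement needs at most $3kL_0+2\nu$ steps, with $L_0$ as chosen for 1). Hence $L=3L_0$ suffices. ■

*Lemma V.2.* For a generic plant, every selection is tie-free.

*Proof:* Suppose $G_i-G_l$ lies in the row space of $G_{\mathcal A}$ but $G_i$ does not. Identify the rows of $G$ with those of $E$. Complete $\mathcal A\cup\{i\}$ with rows of $E$ to a basis $\mathcal S\cup\{i\}$, where $\mathcal A\subseteq\mathcal S$. Then $l\notin\mathcal S$, and

$$
\det E_{\mathcal S\cup\{l\}}=\pm\det E_{\mathcal S\cup\{i\}}\ne0.
$$

Both sides are integer polynomials in the entries of the plant. By genericity, the equality holds identically.

Now replace $A$ by $\vartheta A$ and the $r$th column $B_r$ of $B$ by $\vartheta_rB_r$. The entry $C_1A^{s-t-1}B_r$ of $E$ is multiplied by $\vartheta^s\cdot\vartheta_r\vartheta^{-t-1}$. Thus $E$ becomes $S_1ES_2$ with $S_1,S_2$ diagonal. The entry of $S_1$ is $\vartheta^s$ for the output at time $s$, and $\vartheta_r^{-1}\vartheta^{t+1}$ for input $r$ at time $t$.

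These monomials are pairwise distinct. The ratio of the two determinants is therefore multiplied by a nonconstant monomial, which is a contradiction. ■

### B. Realizing the Data by a Parameter Vector

*Lemma V.3.* Let Assumption 1 hold, let $H$ be the Hessian of (1), and let $G$ be a selection. For any $(c,w)$ that makes (2) feasible, there is a $\theta$ such that (1) is feasible and has the same admissible sets as (2). The GI runs on the two problems coincide, for either rule and from any admissible set.

If $A$ is Schur stable and $W_u$ is nonsingular, $\|\theta\|_\infty$ can be bounded by a constant depending only on the plant, weights, and bounds.

*Proof:* Let $\delta>0$ be small, and set $x_0=0$, $u_{-1}=0$. Choose an input sequence $\bar u$, and then the disturbances $d_t$, so that the $i$th selected bound has slack $\delta w_i$ at $\bar u$. Give every other input and output a fixed value strictly inside its range. All unselected bounds then have slack bounded away from zero as $\delta\to0$.

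Choose the references so that the gradient of the cost at $\bar u$ is $\delta c$. If $W_u$ is nonsingular, this can be done with $(u_{r,t})$. Otherwise it can be done with $(r_t)$. Indeed, the weighted input–output matrix has full column rank, since its first $N$ block rows are block triangular with diagonal blocks $W_yCB$.

With inputs $\bar u+\delta z$, the cost is a constant plus $\delta^2f(z)$, and the selected constraints read $\delta(Gz-w)\le0$. Let $z_0$ be feasible for (2). For small $\delta$ it satisfies the unselected bounds too, so (1) is feasible.

The point of any admissible set of (1) therefore lies in $\{z:f(z)\le f(z_0)\}$. This set is bounded and independent of $\delta$, so for small $\delta$ all unselected bounds hold strictly on it. They belong to no admissible set and are never selected. The remaining violations and multipliers are those of (2) multiplied by $\delta$, so the runs coincide.

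For the last claim, take $\delta\|(c,w)\|_\infty\le1$. The inputs $\bar u$ and the prescribed outputs are bounded uniformly in the horizons, and by stability so is $(d_t)$. Set $r_t$ equal to the prescribed output. The gradient condition then gives a uniformly bounded $(u_{r,t})$. ■

### C. Main Result

Call the constraint order *chronological* if the bounds on the first output are listed in increasing time, and all input bounds precede those on the first output at time $N$. This covers both listing the constraints step by step and listing all input bounds first.

*Theorem V.4.* Let $(A,B,C)$ be generic with $n_x\ge2$. There is an integer $L$, depending only on the plant, with the following property. Let the weights and bounds in (1) satisfy Assumption 1, let $N_p\ge N\ge2L$, and put

$$
k=\lfloor N/L\rfloor-1.
$$

1. For every table $\mathcal T$ of fewer than $2^k$ index sets, there is a $\theta$ for which (1) is feasible and GI with the most-violated rule makes at least $2^k$ iterations from every admissible member of $\mathcal T$. In particular, this holds for the cold start, $\mathcal T=\{\emptyset\}$.
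2. For every chronological order, there is a $\theta$ for which (1) is feasible and cold-started GI with the first-violated rule makes at least $2^k$ iterations.

In both cases the conclusion holds on a neighborhood of $\theta$. If $A$ is Schur stable and $W_u$ is nonsingular, $\theta$ can be chosen in a box whose radius is independent of $N$, $N_p$, and $\mathcal T$.

*Proof:* 1) Take the first chain of Lemma V.1, oriented as in Section IV-C with $k_0=k$. It is tie-free by Lemma V.2. For each $\tau\in\{a,b\}^k$, let $w^\tau$ be the right-hand side given by Lemma IV.4 and the stage offsets. Choose $c$ and $\varepsilon$ as in Lemma IV.2-4), with $\mathcal D=\{(0,w^\tau)\}_\tau$.

Consider the members of $\mathcal T$ that consist of chain rows and are admissible. Neither this collection nor the first vertex reached from each of its members depends on $\tau$. There are fewer than $2^k$ such vertices, so some $\tau$ differs from all of their heads.

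For this $\tau$, Lemmas IV.3 and IV.4 show that each of these runs makes at least $2^k$ iterations. Apply Lemma V.3 to $(c,\varepsilon w^\tau)$. All other members of $\mathcal T$ are inadmissible at the resulting $\theta$.

2) Take the second chain of Lemma V.1, with $k_0=1$. Set $v_0=2/(a-b)$ and $o_1=1-av_0$. Then $\varphi_0=1$ for $s_1=a$ and $\varphi_0=-1$ for $s_1=b$, and the head has target $a$. Higher levels come earlier in the constraint order, so the first-violated rule satisfies (P).

Choose $c\in\mathcal C$ and $\varepsilon$ as in Lemma IV.2. The run ends at a vertex containing $(1,a)$, which is the last chain row in the order. When this row is first selected, it is not in the current set and no other row is violated.

By Lemma IV.2-2), applied to a vertex with $s_1=b$, the current set is not early. It is therefore a vertex with $s_1=b$. Lemma IV.3 gives at least $2^k$ iterations, and Lemma V.3 provides $\theta$.

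Finally, both arguments rest on finitely many strict inequalities between continuous functions of $\theta$. These are the inequalities used in Lemmas IV.2 and V.3, the signs of (6) at regular vertices, and the comparisons in Lemma IV.4. They persist near $\theta$. Feasibility persists too, because the final vertex satisfies all its inactive constraints strictly. The bound on $\theta$ is the one in Lemma V.3. ■

The WCPE scheme of [1] stores some regions of the explicit solution, and cold-starts GI when $\theta$ lies in none of them.

*Corollary V.5.* Under the assumptions of Theorem V.4, WCPE with the most-violated rule and at most $2^k-2$ stored regions makes at least $2^k$ iterations in the worst case.

*Proof:* Apply Theorem V.4 to the table consisting of $\emptyset$ and the active sets of the stored regions. The resulting $\theta$ lies in no stored region, since otherwise a run from a member of the table would take no iterations. ■

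*Remark 1:* Part 2) uses genericity only through finitely many conditions. The eigenvalues must be distinct, $(A,B_1,C_1)$ must be minimal, and the numbers (9) must be nonzero. It therefore applies to any rational plant that passes these tests. Part 1) also needs a tie-free selection, which adds finitely many polynomial conditions for each $N$.

*Remark 2:* The zero tolerance matters. Suppose violations below $\epsilon_p>0$ are ignored. During an iteration, the derivative of the dual objective with respect to $\mu$ is the violation in (3), which decreases at a rate of at most $G_pH^{-1}G_p'$. Each iteration thus raises the cost by at least $\epsilon_p^2/(2G_pH^{-1}G_p')$.

For a stable plant with nonsingular $W_u$ and parameters in a fixed box, a feasible problem is then solved in $O(N_p/\epsilon_p^2)$ iterations. Theorem V.4 shows that, under its assumptions, no bound polynomial in the horizons can hold uniformly in the tolerance.

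## VI. Examples

### A. An Overdamped Plant

Consider the stable, minimum-phase transfer function

$$
\frac1{\mathrm z-1/4}+\frac1{\mathrm z-1/2}.
$$

Here $\gamma_0=32$, $(h_1,h_2,h_3)=(3/4,\,7/16,\,15/64)$, and $(m_0,m_1,m_2)=(2,\,3/4,\,5/16)$. Hence

$$
\sigma_0=\frac5{32},\qquad\sigma_1=\frac{45}{4096},\qquad\sigma_2=\frac{25}{3072},\qquad\sigma_3=\frac3{512}.
$$

Use the first and third outputs of each switch, with $J=0$. The second arrangement in Lemma V.1 gives $a=512/3$, $b=4096/45$, and $\kappa=12$. Since $b(1-b/a)>42>2\kappa+2$, condition (8) holds.

Theorem V.4 therefore holds with $L=15$ for every generic second-order plant whose transfer function is close enough to this one. The bound is asymptotic, and does not conflict with small certificates at short horizons.

### B. A Problem Without Preview

Preview is what allows an arbitrary generic plant in Theorem V.4. For particular plants, four parameters suffice. For arbitrary real $\beta_0,\beta_1$, let the state be $x_t=(\xi_t,\xi_{t-1},d_t)$, with

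$$
\xi_{t+1}=\beta_1\xi_t+\beta_0\xi_{t-1}+u_t,\qquad d_{t+1}=d_t/4,
$$

$$
y_t=\big(2(\xi_t-2\xi_{t-1}),\ \ 3(\xi_t+2\xi_{t-1}),\ \ \xi_t+d_t\big).
$$

Take the cost of (1) with identity weights, zero references, and $N_p=N$. The only constraints are that the first two outputs be nonnegative for $t=1,\dots,N$. The parameter is $\theta=(x_0,u_{-1})\in\mathbb R^4$.

*Proposition VI.1.* For every $N\ge1$, every neighborhood of $\theta=0$ contains a parameter at which cold-started GI with the most-violated rule makes at least $2^{N-1}$ iterations.

*Proof:* Use $v_j=\xi_j$, $j=1,\dots,N$, as variables. The constraints form a chain with no pinned rows, slopes $a=2$ and $b=-2$, orientations $+1$, coefficients $g_{j,a}=2$ and $g_{j,b}=3$, and zero offsets.

Set $d_0=1/2$, $\xi_0=\varepsilon$, and $\xi_{-1}=u_{-1}=0$. The data are $(c^0+\varepsilon\tilde c,\varepsilon w)$ for a fixed $\tilde c$, where $c^0$ is given by (7) with $\rho=1/4$, and $w$ corresponds to $v_0=1$. Lemma IV.2 therefore applies.

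The rows of the first level are $-2v_1$ and $-3v_1$. At an early set the maximum of $G_i\hat z^{\mathcal A}$ is positive, so row $(1,a)$ never attains it. The first vertex of the run thus has $s_1=b$.

At a vertex, $|v_j|=2^j$. By (6), level $j$ is violated exactly when $v_j<0$, and its violation is $2\cdot2^{j+1}$ or $3\cdot2^{j+1}$, times $\varepsilon$. The rule therefore selects the last violated level $j$, and the iteration reverses the signs of $v_j,\dots,v_N$.

Form the binary number whose $j$th digit, counted from the most significant, is $1$ when $v_j<0$. As in the Klee–Minty cube, each iteration decreases this number by exactly one. It starts at $2^{N-1}$ or more and ends at zero.

The problem is positively homogeneous in $\theta$, so the parameter can be scaled into any neighborhood of the origin. ■

## VII. Conclusion

For MPC with preview and hard bounds on the inputs and an output, the exact iteration certificate of the Goldfarb–Idnani method is exponential in the horizon for almost every plant of order at least two. Under the most-violated rule, no subexponential table of dual-feasible starting sets changes this. A polynomial certificate for these problems must therefore draw on something other than the plant being typical, such as a positive tolerance, a restricted family of previews, or another selection rule.

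The proof leaves open the cases of first-order plants, softened output constraints, and generic plants with constant references and no disturbance preview.
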